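\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eq}{\mathbf{e}_q}

\title{Sharp Conditions and Optimal Rates for Simultaneous\\
Parameter and Function Discovery in Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hybrid differential equation models often contain an unknown constant $\beta$ together with an unknown function $u$. Manor and Kohandel proved that exact derivative data determine both if two observed states give $u$ the same argument but different multipliers. We replace this condition by a necessary and sufficient one. We then determine the best possible accuracy when the data are only $m$ noisy states on one nondegenerate trajectory. If $u$ has a scalar argument and H\"older smoothness $s\ge1$, exactly one of three things happens: $\beta$ is not identifiable, its minimax error has order $m^{-\min\{1/2,\,4s/(4s+5)\}}$, or its minimax error has order $m^{-1/2}$ for every $s$. An explicit rank test decides which. For a planar argument, an identifiable $\beta$ has rate $m^{-s/(2s+3)}$. We also find the optimal uniform rate for $u$. In a chemotherapy model with Lipschitz drug action, passing through a tumor size at two drug concentrations gives the sharp rate $m^{-4/9}$, and a third concentration improves it to $m^{-1/2}$.
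\end{abstract}

\section{Introduction}

Physics-Informed Neural Networks (PINNs) \cite{raissi} fit a differential equation and its solution to data at the same time. Universal Differential Equations \cite{rackauckas} and Universal PINNs (UPINNs) \cite{podina23} also allow a whole term of the equation to be unknown. When a constant and a function are learned together, an error in one can be hidden by an error in the other, so a good fit does not show that either is correct.

Manor and Kohandel \cite{mk} studied this question for systems with a component
\begin{equation}\label{eq:mk}
\dot x_q=\beta g(y)+C(x)u(y)+d(x),\qquad y=H(x),
\end{equation}
where only $\beta$ and $u$ are unknown. Their main theorem \cite[Theorem 3.1]{mk} assumes that $\dot x_q$ is known exactly at two states with the same $y$, different values of $C$, and $g(y)\neq0$. It concludes that $\beta$ is unique, and so is $u$ wherever it is observed with $C\ne0$. In applications one measures noisy states and no derivatives. This setting is examined numerically in \cite{mk}, but it lies outside the theorems there.

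This paper makes three contributions. First, we give a necessary and sufficient condition for uniqueness that allows several constants and functions. This step is elementary. Second, in our main result, we find the minimax rates for $\beta$ and $u$ from noisy samples of one trajectory, with upper and lower bounds that agree up to constants. The rates show that identifiable experiments are not all equally informative. Third, we compute which rate applies to the chemotherapy and Lotka--Volterra models of \cite{mk}.

Section~\ref{sec:background} reviews earlier work and describes the new obstruction. Section~\ref{sec:theory} states the theorems. Sections~\ref{sec:application} and~\ref{sec:results} apply them to three cases, and Section~\ref{sec:discussion} discusses related methods and limitations. The main theorem is proved in the Appendix.

\section{Background and Related Work}\label{sec:background}

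The theorems of \cite{mk}, whose form is credited there to Darabi et al.\ \cite{darabi}, concern exact data. So does the later and much broader theory of structural functional identifiability of Loman, Browning and Baker \cite{loman}. That theory allows unobserved states, but it assumes an arbitrary amount of noiseless data and does not address rates.

For noisy data, the rate $m^{-1/2}$ is known when the equation has only finitely many unknowns. See Gugushvili and Klaassen \cite{gk} for ordinary differential equations, and Atchad\'e and Mukherjee \cite{am} for debiased PINNs. Xue, Miao and Wu \cite{xue} allow an unknown function of time. For an unknown function of the state and no unknown constant, Paul, Peng and Burman \cite{paul} obtain the $L^2$ rate $m^{-s/(2s+3)}$ on a scalar monotone trajectory, for integer $s\ge4$. Sch\"otz \cite{schotz} and Sch\"otz and Siebel \cite{ss} give upper and lower bounds for entirely unknown vector fields. To our knowledge, the optimal rate for a constant that is confounded with an unknown function of the state, as in \eqref{eq:mk}, has not been determined before.

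\subsection{Chemotherapy Intervention Example}

The motivating model, from \cite{podina24,mk}, is
\begin{equation}\label{eq:chemo}
\dot N=\beta N(1-N)-Cu(N),\qquad \dot C=-\gamma NC+I(t).
\end{equation}
Here $N$ is the tumor size, $C$ is the drug concentration and $I$ is a known injection rate. The growth rate $\beta$ and the drug action $u$ are unknown. If the tumor passes through the same size at two concentrations, the two values of $\dot N$ give two linear equations for $\beta$ and $u(N)$.

\subsection{Problem of Unresolved Oscillations}\label{sec:osc}

The following informal calculation explains why two equations may be too few once there is noise. Let $\dot y=\lambda+C\epsilon(y)$, where $\lambda\ne0$ and $C$ are constants and $\epsilon$ is a small, rapid oscillation with mean zero. Writing $\langle\cdot\rangle$ for an average in $y$, the mean velocity is
\[
\big\langle(\lambda+C\epsilon)^{-1}\big\rangle^{-1}\approx\lambda-\frac{C^2}{\lambda}\langle\epsilon^2\rangle .
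\]
An oscillation of $u$ that is too fine to detect therefore still slows the trajectory. Its local energy $\langle\epsilon^2\rangle$ acts as a \emph{second} unknown function of $y$, with multiplier $C^2/\dot y$. We will prove that the optimal rate depends on whether $\beta$ remains identifiable after this term is added.

\section{Establishing Optimal Recovery}\label{sec:theory}

\subsection{Uniqueness with Exact Data}

\begin{theorem}[Exact Criterion for Uniqueness]\label{thm:exact}
Let $\dot x_q=\beta^\top g(x)+C(x)^\top u(H(x))+d(x)$, where $\beta\in\R^p$ and $u:\R^k\to\R^l$ are unknown and unrestricted. Suppose $\dot x_q$ is known on a set $S$ of states. Put $S_c=S\cap H^{-1}(c)$ and
\[
\cN=\{b\in\R^p:\text{ for every $c$ there is $v_c\in\R^l$ with }b^\top g=C^\top v_c\text{ on }S_c\}.
\]
The constants compatible with the data form exactly the set $\beta+\cN$. If $\cN=\{0\}$, then $u(c)$ is determined if and only if the vectors $C(x)$, $x\in S_c$, span $\R^l$.
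\end{theorem}

\begin{proof}
The pair $(\beta+b,u-v)$ fits the data if and only if $b^\top g(x)=C(x)^\top v(H(x))$ on $S$. The values of $v$ at different points can be chosen independently, which gives the first claim. If $\cN=\{0\}$, then $b=0$, and the only constraint on $v(c)$ is orthogonality to $C(x)$ for $x\in S_c$.
\end{proof}

For \eqref{eq:mk}, this says that $\beta$ is unique exactly when $C$ is nonconstant, or has a zero, on some $S_c$ with $g(c)\neq0$. This contains \cite[Theorem 3.1]{mk}. Taking $p=0$ and the multiplier $(1,C)$ gives their theorem on unknown growth terms \cite[Theorem 3.3]{mk}. The argument is the usual elimination for partially linear models \cite{robinson}.

\begin{remark}
The approximate version in \cite[Theorem 3.5]{mk} needs a further hypothesis. Take $g(y)=y$ and the two samples $(y,C)=(2,2)$ and $(3,3)$. Its assumptions hold, yet $(\beta+a,u-a)$ fits the data for every $a\in\R$, with the same Lipschitz constant. In general, suppose $C\ne0$ at the samples, and let $w_i$ and $R_i$ be the values of $g/C$ and $(\dot x_q-d)/C$ there. An $L$-Lipschitz real function on a subset of $\R^k$ has an $L$-Lipschitz extension \cite{mcshane}. Hence $\beta$ is compatible with some $L$-Lipschitz $u$ exactly when $|R_i-R_j-\beta(w_i-w_j)|\le L|y_i-y_j|$ for all $i,j$. The condition for a bounded interval is thus $w_i\neq w_j$ for some pair.
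\end{remark}

\subsection{Generalization to Noisy Trajectories}

We now consider the system
\begin{equation}\label{eq:model}
\dot x=F_\theta(x):=f(x)+\eq\big[\beta^\top g(x)+C(x)u(H(x))\big],\qquad x(0)=\xi,
\end{equation}
with time scaled to $[0,1]$. Here $x\in\R^n$, $\eq$ is the $q$th unit vector, $f_q=d$, and $y=H(x)\in\R^k$. The unknown is $\theta=(\beta,u,\xi)$, where $\beta\in\R^p$, $p\ge1$, and $u$ is real valued. The functions $f,g,C,H$ are known and smooth. Only their values near the trajectory matter, so we take them and each of their derivatives to be bounded. The data are
\[
X_i=x(i/m)+\sigma\varepsilon_i,\qquad i=1,\dots,m,
\]
where $\sigma>0$ is fixed and the $\varepsilon_i$ are independent standard Gaussian vectors.

Let $\cC^s$ be the space of functions with bounded derivatives up to order $j=\lceil s\rceil-1$ whose derivatives of order $j$ are H\"older with exponent $s-j$. Thus $\cC^1$ means bounded and Lipschitz. To specify an experiment, fix a reference $\theta^0=(\beta^0,u^0,\xi^0)$, where $u^0$ and all its derivatives are bounded. Let $x^0$ be its trajectory and $y^0=H(x^0)$. The truth, which need not be smooth, ranges over the fixed neighborhood
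\[
\Theta=\big\{\theta:\ |\beta-\beta^0|+\|u-u^0\|_\infty+|\xi-\xi^0|\le r,\quad \|u-u^0\|_{\cC^s}\le L\big\}.
\]
The minimax errors are
\[
\cR_m(\beta)=\inf_{\tilde\beta}\sup_{\theta\in\Theta}\E|\tilde\beta-\beta|,\qquad
\cR_m(u)=\inf_{\tilde u}\sup_{\theta\in\Theta}\E\sup_{0\le t\le1}|\tilde u(y(t))-u(y(t))|.
\]
The first infimum is over all estimators. The second is over all estimators with $\|\tilde u-u^0\|_{\cC^s}\le L$.

We call the reference \emph{nondegenerate} if $C(x^0(t))\ne0$ for all $t$ and the following holds.
\begin{itemize}
\item If $k=1$, then $\partial_qH(x^0(t))\neq0$ for all $t$, and the zeros of $\dot y^0$ are simple and lie in $(0,1)$. Also, no number is both a local maximum value and a local minimum value of $y^0$, endpoints included.
\item If $k\ge2$, then $\dot y^0$ never vanishes and the curve $y^0$ is in general position. For $k=2$ this means that its self-intersections are finitely many transversal double points at interior times. For $k\ge3$ it means that there are none.
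\end{itemize}

Put $w(t)=g(x^0(t))/C(x^0(t))$ and
\[
\cN_1=\{b\in\R^p:\ b^\top w(t)=b^\top w(t')\text{ whenever }y^0(t)=y^0(t')\}.
\]
This is the space $\cN$ of Theorem~\ref{thm:exact} for the reference trajectory. For $k=1$, call a level $c$ \emph{regular} if it is not the value of $y^0$ at an endpoint or at a zero of $\dot y^0$. Following Section~\ref{sec:osc}, define $\nu(t)=(C\,\partial_qH)(x^0(t))/\dot y^0(t)$ and
\[
\cN_2=\{b\in\R^p:\ b^\top w\text{ is an affine function of $\nu$ on }\{t:y^0(t)=c\}\text{ for each regular }c\}.
\]
The affine function may depend on $c$. Clearly $\cN_1\subseteq\cN_2$.

\begin{theorem}[Optimal Recovery from One Noisy Trajectory]\label{thm:main}
Let the reference be nondegenerate, and let $s\ge1$ and $L>0$. For every sufficiently small $r>0$, the following hold as $m\to\infty$.
\begin{enumerate}
\item[(i)] If $\cN_1\ne\{0\}$, which is always so for $k\geq3$, then $\Theta$ contains smooth models with different $\beta$ and identical trajectories. In particular $\cR_m(\beta)\asymp1$.
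\item[(ii)] If $k=1$, $\cN_1=\{0\}$ and $\cN_2\neq\{0\}$, then $\cR_m(\beta)\asymp m^{-\min\{1/2,\ 4s/(4s+5)\}}$.
\item[(iii)] If $k=1$ and $\cN_2=\{0\}$, then $\cR_m(\beta)\asymp m^{-1/2}$.
\item[(iv)] If $k=2$ and $\cN_1=\{0\}$, then $\cR_m(\beta)\asymp m^{-s/(2s+3)}$.
\end{enumerate}
In cases (ii)--(iv), $\cR_m(u)\asymp(\log m/m)^{s/(2s+3)}$.
\end{theorem}

Here $\asymp$ means that the ratio lies between positive constants independent of $m$. The four cases are exhaustive. Each lower bound holds for the given system near the given reference, and holds even if $\xi$ is known. For the models of \cite{mk}, the rank conditions reduce to counting.

\begin{corollary}\label{cor:count}
Suppose that $y=x_q$ satisfies $\dot y=\beta g(y)+C(x)u(y)$ with scalar $\beta$, and that the reference is nondegenerate with $\beta^0\neq0$. Let $J$ be the largest number of distinct values of $C$ that the reference takes at one regular level $c$ with $g(c)\ne0$. Then case (i) holds if $J\le1$, case (ii) if $J=2$, and case (iii) if $J\ge3$.
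\end{corollary}

\begin{proof}
By Lemma~\ref{lem:rep}(a), membership in $\cN_1$ can be tested on regular levels alone. Levels with $g(c)=0$ impose no condition on $\cN_1$ or $\cN_2$. At any other regular level, write $z=1/C$. Then
\[
w=g(c)z,\qquad \nu=\big(\beta^0g(c)z+u^0(c)\big)^{-1}.
\]
Both are injective functions of $z$. Hence $\cN_1=\{0\}$ exactly when $J\ge2$, and any two values of $z$ can be fitted by a relation $w=v+\alpha\nu$. Such a relation is a quadratic equation in $z$ with leading coefficient $\beta^0g(c)^2\ne0$, so it cannot hold at three values.
\end{proof}

\begin{remark}\label{rem:ext}
Known time-dependent inputs are covered by appending $t$ as a state. Its noisy observations can be simulated, and they carry no information in the lower bounds because $\xi$ is fixed there.

Case (ii) also remains valid if the other components $f_j$, $j\ne q$, are unknown and range over neighborhoods of the same kind as $u$. Its upper bound uses only the $q$th equation and the bounds \eqref{eq:apriori}, and its lower bound survives any enlargement of $\Theta$.
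\end{remark}

\section{Application of the Recovery Conditions}\label{sec:application}

In the first two cases we take $\beta^0,\gamma>0$ and $u^0>0$ on $(0,1]$, and consider reference trajectories of \eqref{eq:chemo} with $0<N\le1$ and $C>0$.

\subsection{Case 1: Chemotherapy with a Single Dose}

Let $I=0$, and assume $\dot N\neq0$ at the two endpoints. At a zero of $\dot N$ we have $\ddot N=\gamma NCu^0(N)>0$. Thus $N$ has at most one turning point, which is a minimum, and the reference is nondegenerate. If the observation window misses the minimum, then $J=1$. If it contains the minimum, the sizes just above it are visited twice, and no size is visited more often. Since $C$ is strictly decreasing, $J=2$.

\subsection{Case 2: Chemotherapy with Further Injections}

A nondegenerate schedule that takes the tumor through a regular size at three different concentrations has $J\ge3$. Such schedules exist. For small $a>0$, set
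\[
N=\tfrac12+a(t-\tfrac14)(t-\tfrac12)(t-\tfrac78),\qquad
C=\frac{\beta^0N(1-N)-\dot N}{u^0(N)},\qquad I=\dot C+\gamma NC.
\]
Then \eqref{eq:chemo} holds with $C>0$ and $I>0$. The local maxima of $N$ lie above $1/2$ and the local minima below it, so the reference is nondegenerate. The level $1/2$ is crossed with three different slopes, and hence at three different concentrations.

\subsection{Case 3: Lotka--Volterra Predator-Prey System}

Let $\dot x_1=\beta x_1-x_2u(x_1)$ be the prey equation. Take as reference a nonconstant positive periodic orbit of the classical system, so that $u^0(x_1)=ax_1$ near the orbit, with $a>0$. Assume that the window contains a turning point of $x_1$. Assume also that the initial and final values of $x_1$ differ from each other and from its extreme values on the orbit.

At a turning point, $\ddot x_1=-ax_1\dot x_2\ne0$, so the reference is nondegenerate. The classical first integral is strictly convex in $x_2$, so each prey level occurs with at most two predator levels. Both occur near a turning point. Hence $J=2$, however many periods the window contains. By Remark~\ref{rem:ext}, the predator equation may be unknown as well.

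\section{Results}\label{sec:results}

Table~\ref{tab:rates} lists the consequences of Corollary~\ref{cor:count}. The last three rows all satisfy the uniqueness condition of \cite{mk}, but they do not all permit the same accuracy.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Experiment & $J$ & Lipschitz $u$ & $s\ge5/4$\\
\hline\hline
Single dose, minimum not observed & $1$ & not identifiable & not identifiable\\
\hline
Single dose, minimum observed & $2$ & $m^{-4/9}$ & $m^{-1/2}$\\
\hline
Injections giving three concentrations & $\ge3$ & $m^{-1/2}$ & $m^{-1/2}$\\
\hline
Lotka--Volterra orbit & $2$ & $m^{-4/9}$ & $m^{-1/2}$\\
\hline
\end{tabular}
\caption{Exact order of the minimax error for $\beta$.}
\label{tab:rates}
\end{table}

\section{Discussion}\label{sec:discussion}

The exponent $4s/(4s+5)$ is known from the estimation of integral functionals of a first derivative, through the work of Bickel and Ritov \cite{br}, Birg\'e and Massart \cite{bm} and Laurent \cite{laurent}. Our upper bound in case (ii) expresses $\beta$ through such a functional and then follows their second-order expansion, with a twicing kernel \cite{newey}. Their lower bounds do not transfer, because the different passes of a trajectory are driven by the same $u$ and cannot be perturbed independently. Indeed, case (iii) shows that this constraint can remove the slow regime altogether.

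Our lower bound combines random signs \cite{br,ingster} with second-order averaging \cite{svm}, carried through the turning points of the trajectory. The cancellation used in case (iii) is a form of higher-order orthogonality \cite{mackey}. A condition involving three crossings with distinct velocities also appears in Wang et al.\ \cite{wang}, where it gives exact identifiability of a linear second-order equation seen through an unknown encoder. In our problem two crossings already give identifiability, and the third changes the rate.

The results have limits. The estimators use the neighborhood $\Theta$, including its smoothness parameters, and begin with a search over a finite net. We do not claim that they are computationally efficient, or that a trained UPINN attains these rates. The lower bounds for $\beta$ do apply to every method, UPINNs included. All states must be observed, and degenerate trajectories, such as those on which $C$ vanishes, are covered only by Theorem~\ref{thm:exact}.

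\section{Conclusions and Future Directions}

For a nondegenerate trajectory, two subspaces decide how well a constant can be separated from an unknown function. The space $\cN_1$ decides whether recovery is possible. For a scalar argument, $\cN_2$ decides whether roughness of the function slows it down. Natural next steps are optimal constants, adaptation to unknown smoothness, unobserved states, and several unknown functions with different arguments.

\appendix
\section{Proof of Theorem~\ref{thm:main}}

Throughout, $m$ is large, and the constants in $\lesssim$ and $O(\cdot)$ do not depend on $m$ or on $\theta\in\Theta$. The fields $F_\theta$ are bounded in $\cC^s$, so they are uniformly Lipschitz. Gr\"onwall's inequality and repeated use of the equation give
\begin{equation}\label{eq:apriori}
\|x-x^0\|_\infty+\|\dot x-\dot x^0\|_\infty\lesssim r,\qquad \|x\|_{\cC^{s+1}}\lesssim1 .
\end{equation}
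For small $r$, all trajectories therefore lie in a tube around $x^0$ on which $|C|\gtrsim1$.

\subsection{Smooth representations and case (i)}

\begin{lemma}\label{lem:rep}
(a) Let $k=1$ and $b\in\cN_2$. There are $v,\alpha\in C_c^\infty(\R)$ such that
\begin{equation}\label{eq:rep}
b^\top w(t)=v(y^0(t))+\nu(t)\,\alpha(y^0(t))\qquad\text{whenever }\dot y^0(t)\ne0,
\end{equation}
and $\alpha$ vanishes at the critical values of $y^0$. If $b^\top w$ is constant on each regular level set, we may take $\alpha=0$, and then $b\in\cN_1$.

(b) Let $k\ge2$. If a smooth function $\phi$ on $[0,1]$ takes equal values at the two times of each double point, then $\phi=v\circ y^0$ for some $v\in C_c^\infty(\R^k)$ with $\|v\|_\infty\lesssim\|\phi\|_\infty$ and $\|v\|_{\cC^s}\lesssim\|\phi\|_{\cC^s}$.
\end{lemma}

\begin{proof}
(a) By a partition of unity, it suffices to construct $v$ and $\alpha$ near each level $c$ in the range of $y^0$. By continuity, it suffices to check \eqref{eq:rep} at regular levels.

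Consecutive visits to a regular level have opposite directions, and $C\partial_qH$ has constant sign, so $\nu$ has opposite signs at these visits. Two visits with opposite directions therefore determine $(v,\alpha)$ at that level. Since $b\in\cN_2$, the solution also fits all other visits.

By nondegeneracy and symmetry, assume that $c$ is not a local maximum value. Near level $c$, the path then consists of $j\ge0$ arcs that cross $c$ transversally, and of arcs with $y^0\ge c$ at interior minima or endpoints. On a transversal arc, including an endpoint arc, $w$ and $\nu$ are smooth functions of the level. If $j\ge2$, inspecting a level just below $c$ gives two crossing arcs with opposite directions. They determine smooth $v,\alpha$ on both sides of $c$.

If $j\le1$, we first work on a short interval $[c,c+\epsilon)$. If the levels above $c$ are visited once, take $\alpha=0$ and define $v$ by \eqref{eq:rep}. If they are visited more often and all arcs are transversal, use two arcs with opposite directions. Otherwise there is an interior minimum at level $c$. Near it choose a smooth time coordinate $\tau$ with $y^0=c+\tau^2$. Then $\nu=a(\tau)/\tau$ with $a$ smooth and $a(0)\ne0$. Writing $\phi(\tau)=b^\top w$, the visits $\pm\tau$ give
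\[
\alpha=\frac{\tau(\phi(\tau)-\phi(-\tau))}{a(\tau)+a(-\tau)},\qquad
v=\frac{a(-\tau)\phi(\tau)+a(\tau)\phi(-\tau)}{a(\tau)+a(-\tau)} .
\]
These are smooth even functions of $\tau$, and hence smooth functions of $\tau^2$ by Whitney's theorem \cite{whitney}. Now extend $v$ and $\alpha$ smoothly below $c$. If $j=1$, redefine $v$ by \eqref{eq:rep} on the crossing arc. This gives a smooth function and changes nothing above $c$.

Multiplying \eqref{eq:rep} by $\dot y^0$ and approaching a turning point shows that $\alpha$ vanishes at critical values. If $b^\top w$ is constant on regular level sets, every step gives $\alpha=0$, provided that we extend zero by zero.

(b) Extend $\phi$ past the endpoints by Seeley's operator \cite{seeley}, which preserves smoothness and is bounded in both norms. Near a simple point of the curve, choose coordinates in which the curve is an axis, and extend $\phi$ constantly in the other coordinates. Near a double point, choose coordinates in which the two arcs are the axes. If $\phi_1,\phi_2$ are the restrictions of $\phi$ to them, take $v(z_1,z_2)=\phi_1(z_1)+\phi_2(z_2)-\phi_1(0)$. Glue these functions with a fixed partition of unity.
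\end{proof}

If $0\ne b\in\cN_1$, the lemma gives a smooth $v$ with $b^\top w=v\circ y^0$. For all small $a$, the model $(\beta^0+ab,u^0-av,\xi^0)$ lies in $\Theta$ and has trajectory $x^0$. This proves (i). From now on, $\cN_1=\{0\}$.

\subsection{Upper bounds for $u$ and for case (iv)}

Split the observations into subsamples $0,1,2$ according to $i$ modulo $3$. Put
\[
\rho=(\log m/m)^{1/(2s+3)}.
\]
On an interval of length $h$, with $mh\to\infty$, fit a polynomial of degree $\lceil s\rceil$ to one subsample by least squares. After rescaling the interval to $[0,1]$, the normalized Gram matrix has a positive definite limit. The fitted coefficients therefore differ from those of the Taylor polynomial of $x$ by $O(h^{s+1})$ plus centered Gaussians of variance $O(1/(mh))$.

We use this in two ways. With $h=m^{-1/(2s+3)}$, it estimates $\dot x$ at any given time with mean error $O(m^{-s/(2s+3)})$. Applied to subsample $0$ on $\lceil1/\rho\rceil$ equal intervals, with a union bound, it gives a function $x^*$ such that $\|x^*-x\|_\infty\lesssim\rho^{s+1}$ with probability at least $1-1/m$.

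By \eqref{eq:apriori}, the trajectories of some finite subset of $\Theta$ form a uniform $\rho^{s+1}$-net for all trajectories of $\Theta$. Let the \emph{pilot} $\hat\theta$ be the member of this subset whose trajectory $\hat x$ is uniformly closest to $x^*$. Hats denote quantities computed from the pilot. Write
\[
Z=x-\hat x,\qquad\Delta=\beta-\hat\beta,\qquad D=u-\hat u .
\]
On the above event,
\begin{equation}\label{eq:pilot}
\|Z\|_\infty\lesssim\rho^{s+1},\qquad
\|\dot Z\|_\infty\lesssim\rho^{-1}\|Z\|_\infty+\rho^s\|Z\|_{\cC^{s+1}}\lesssim\rho^s,
\end{equation}
where we used the standard interpolation inequality. We project every estimator of $\beta$ onto the ball $|\beta-\beta^0|\le r$, so the complementary event contributes $O(1/m)$ to each risk. In the rest of the upper bounds, we condition on subsample $0$ and assume \eqref{eq:pilot}.

Both $x$ and $\hat x$ solve \eqref{eq:model}, and $F_\theta$ is Lipschitz, so
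\begin{equation}\label{eq:diff}
\dot Z=\eq\,C(\hat x)\big[\Delta^\top\hat w+D(\hat y)\big]+O(\rho^{s+1}).
\end{equation}
Since $\cN_1=\{0\}$, there are $p$ pairs of times $(t_a,t_a')$ with $y^0(t_a)=y^0(t_a')$ for which the vectors $w(t_a)-w(t_a')$ form a basis. For $k=1$ they can be taken at regular levels, by Lemma~\ref{lem:rep}(a). For $k=2$ they are transversal double points. In both cases they persist under the perturbation \eqref{eq:apriori} when $r$ is small. The pilot thus has nearby pairs with $\hat y(\hat t_a)=\hat y(\hat t_a')$. The $q$th row of \eqref{eq:diff} gives
\begin{equation}\label{eq:pairs}
\Delta^\top\big(\hat w(\hat t_a)-\hat w(\hat t_a')\big)
=\frac{\dot Z_q}{C(\hat x)}(\hat t_a)-\frac{\dot Z_q}{C(\hat x)}(\hat t_a')+O(\rho^{s+1}),\qquad a=1,\dots,p.
\end{equation}
The matrix of this system has a uniformly bounded inverse. Using \eqref{eq:pilot} and then \eqref{eq:diff}, we find
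\begin{equation}\label{eq:crude}
|\Delta|\lesssim\rho^s,\qquad\sup_t|D(\hat y(t))|\lesssim\rho^s .
\end{equation}
As $D$ is Lipschitz, the second bound also holds along $y$. Hence $\cR_m(u)\lesssim\rho^s$.

Next, estimate $\dot x_q$ at the $2p$ times in \eqref{eq:pairs} from subsample $1$, and solve for $\Delta$. The mean error is $O(m^{-s/(2s+3)}+\rho^{s+1})=O(m^{-s/(2s+3)})$. This is the upper bound in (iv).

\subsection{Upper bounds for cases (ii) and (iii)}

A ball in $\cC^s$ lies in a ball in $\cC^{s'}$ when $s'<s$. We may therefore assume $s\le5/4$ in (ii) and $s=1$ in (iii).

\paragraph{Step 1: Weights.}
Choose finitely many regular levels $c$, each visited at least twice, at which the conditions defining $\cN_1$ (in case (ii)) or $\cN_2$ (in case (iii)) already force $b=0$. At one such level, let $t_j$ be the visit times, and let $W_c$ be the matrix with rows $w(t_j)^\top$. Let $\Pi_c$ be the orthogonal projection onto the orthogonal complement of $(1,\dots,1)$ in case (ii), and of both $(1,\dots,1)$ and $(\nu(t_j))_j$ in case (iii). By the choice of levels, $\sum_cW_c^\top\Pi_cW_c$ is positive definite.

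Surround all the visits by disjoint closed time windows in $(0,1)$ on which $\dot y^0\neq0$. Take short open intervals $U_c\ni c$, and then take $r$ small. By \eqref{eq:apriori}, every $y$ arising from $\Theta$ then has $|\dot y|\gtrsim1$ on each window, and crosses a neighborhood of the corresponding $\overline{U_c}$ there. Let $t_j(z)$ be its crossing time of $z\in U_c$ in the $j$th window.

Fix smooth probability densities $\varphi_c$ compactly supported in $U_c$. In case (ii), define $\ell_j(z)\in\R^p$ to be the transposed $j$th row of $\varphi_c(z)\Pi_cW_c$.

In case (iii), first replace $\Pi_c$ in this formula by the projection built from $(1,\dots,1)$ and $(\hat\nu(\hat t_j(z)))_j$. These two vectors are uniformly independent, because the entries of the second alternate in sign and are bounded above and below in modulus. The projection is uniformly Lipschitz in $z$ by \eqref{eq:apriori}. Then mollify the resulting functions at scale $\rho$ to obtain $\ell_j$.

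In both cases the $\ell_j$ are supported in $U_c$, and at each chosen level
\begin{equation}\label{eq:weights}
\sum_j\ell_j=0,\qquad |\ell_j|+|\ell_j'|\lesssim1,\qquad|\ell_j''|\lesssim\rho^{-1}.
\end{equation}
In case (iii), mollification changes the weights by $O(\rho)$, so we also have
\begin{equation}\label{eq:orth}
\sum_j\ell_j(z)\,\hat\nu(\hat t_j(z))=O(\rho).
\end{equation}
Set $\Lambda(t,z)=\operatorname{sign}(\dot y^0(t))\,\ell_j(z)$ on the $j$th window, and $\Lambda=0$ outside the windows. For every trajectory from $\Theta$ and every $\phi$ continuous on the windows, a change of variables gives
\begin{equation}\label{eq:cov}
\int_0^1\Lambda(t,y)\,\phi(t)\,\dot y\,dt=\sum_c\sum_j\int\ell_j(z)\,\phi(t_j(z))\,dz .
\end{equation}

\paragraph{Step 2: An equation for $\Delta$ that does not contain $u$.}
Define
\[
\Psi(t,x,v)=\Lambda(t,H(x))\,\frac{v_q-d(x)-\hat\beta^\top g(x)}{C(x)}\,\nabla H(x)\cdot v .
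\]
At $(x,\dot x)$ the fraction equals $u(y)+\Delta^\top g(x)/C(x)$, and at $(\hat x,\dot{\hat x})$ it equals $\hat u(\hat y)$. By \eqref{eq:weights} and \eqref{eq:cov}, functions of the level alone contribute nothing. Thus
\[
\int_0^1\Psi(t,\hat x,\dot{\hat x})\,dt=0,\qquad
\int_0^1\Psi(t,x,\dot x)\,dt=A\Delta,\qquad
A=\sum_{c,j}\int\ell_j(z)\,\frac{g^\top}{C}\big(x(t_j(z))\big)\,dz .
\]
Let $\hat A$ be the same matrix for the pilot. It is close to $\sum_cW_c^\top\Pi_cW_c$ when the $U_c$ and $r$ are small, so its inverse is bounded. Since $|t_j(z)-\hat t_j(z)|\lesssim\|Z\|_\infty$, we have $A-\hat A=O(\rho^{s+1})$. By \eqref{eq:crude}, $A\Delta=\hat A\Delta+O(\rho^{2s+1})$.

The function $\Psi$ is a quadratic polynomial in $v$. Expand it first in $x$ and then exactly in $v$. By \eqref{eq:weights},
\[
\Psi(t,x,\dot x)-\Psi(t,\hat x,\dot{\hat x})
=\Psi_xZ+\Psi_v\dot Z+\frac{\Lambda}{C}\,\dot Z_q\,(\nabla H\cdot\dot Z)+O\big(|Z||\dot Z|+\rho^{-1}|Z|^2\big),
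\]
with all coefficients evaluated on the pilot. Along the pilot, $\Psi_v$ is uniformly Lipschitz in $t$ and vanishes at $t=0,1$. Integration by parts gives
\begin{equation}\label{eq:expand}
\hat A\Delta=\int_0^1\Omega Z\,dt+Q+O(\rho^{2s+1}),\qquad
Q=\int_0^1\frac{\Lambda}{C}\,\dot Z_q\,(\nabla H\cdot\dot Z)\,dt,
\end{equation}
where $\Omega=\Psi_x-\frac{d}{dt}\Psi_v$ is known and bounded. The remainder is $o(m^{-1/2})$, because $(2s+1)/(2s+3)\ge3/5$.

For $a=1,2$, let $Z^{(a)}(t)=X_i-\hat x(i/m)$, where $i/m$ is the time in subsample $a$ nearest to $t$. These two step functions are independent. Their means are within $O(1/m)$ of $Z$ and are bounded by $\|Z\|_\infty$. For deterministic $\phi$, each coordinate satisfies
\begin{equation}\label{eq:var}
\operatorname{Var}\int\phi\,Z^{(a)}_l\,dt\lesssim m^{-1}\|\phi\|_{L^2}^2 .
\end{equation}
In particular, $\int\Omega Z^{(1)}$ estimates $\int\Omega Z$ with mean error $O(m^{-1/2})$. It remains to handle $Q$.

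\paragraph{Step 3: In case (iii), $Q$ is negligible.}
Here $s=1$. Equations \eqref{eq:pilot} and \eqref{eq:expand} give $|\Delta|\lesssim\rho^2$. Hence \eqref{eq:diff} becomes $\dot Z=\eq C(\hat x)D(\hat y)+O(\rho^2)$. Using \eqref{eq:crude}, \eqref{eq:cov} and \eqref{eq:orth},
\[
Q=\int_0^1\Lambda\,\hat\nu\,D(\hat y)^2\,\dot{\hat y}\,dt+O(\rho^3)
=\sum_c\int\Big(\sum_j\ell_j(z)\hat\nu(\hat t_j(z))\Big)D(z)^2\,dz+O(\rho^3)=O(\rho^3).
\]
The estimator $\hat\beta+\hat A^{-1}\int\Omega Z^{(1)}$ therefore has mean error $O(m^{-1/2})$.

\paragraph{Step 4: In case (ii), $Q$ can be estimated.}
Each coordinate of $Q$ is a sum of terms $\int a\dot Z_q\dot Z_l\,dt$. Here $a$ is known, bounded in $\cC^{s+1}$, and supported in a fixed compact subset of $(0,1)$.

Put $h=m^{-2/(4s+5)}$. Let $K$ be a smooth, even, compactly supported probability density. Write $K_h=h^{-1}K(\cdot/h)$ and $K_h^\sharp=2K_h-K_h*K_h$. For functions $\phi,\psi$ bounded in $\cC^s$ with support in a fixed compact set, and $s\le2$,
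\[
\int\phi\,(\psi-K_h^\sharp*\psi)=\int(\phi-K_h*\phi)(\psi-K_h*\psi)=O(h^{2s}).
\]
Apply this with $\phi=a\dot Z_q$ and $\psi=\dot Z_l$, after multiplying $\psi$ by a fixed cutoff equal to one near the support of $a$. Integrating by parts in both variables gives
\[
\int a\dot Z_q\dot Z_l\,dt=\iint M(t,t')Z_q(t)Z_l(t')\,dt\,dt'+O(h^{2s}),\qquad
M=\partial_t\partial_{t'}\big[a(t)K^\sharp_h(t-t')\big].
\]
The kernel $M$ is $O(h^{-3})$ and is supported where $|t-t'|\lesssim h$.

Estimate the double integral by $\iint M\,Z_q^{(1)}(t)Z_l^{(2)}(t')$. The bias is $O(h^{-2}/m)=O(m^{-5/9})$. By independence and \eqref{eq:var}, the variance is at most a constant times
\[
m^{-1}h^{-4}\rho^{2s+2}+m^{-2}h^{-5}.
\]
The second term equals $h^{4s}$. The ratio of the first term to the second is $mh\rho^{2s+2}$, which tends to zero because $1/(2s+3)<2/(4s+5)$.

Summing these estimators gives an estimator $\tilde Q$ of $Q$. By \eqref{eq:expand}, $\hat\beta+\hat A^{-1}(\int\Omega Z^{(1)}+\tilde Q)$ has mean error $O(m^{-1/2}+h^{2s})$. This is the upper bound in (ii).

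\subsection{Lower bounds from local perturbations}

For mean trajectories $x$ and $x'$, the Kullback--Leibler divergence between the laws of the data is
\[
\mathrm{KL}=(2\sigma^2)^{-1}\sum_i|x(i/m)-x'(i/m)|^2 .
\]
Their total variation distance is at most $\sqrt{\mathrm{KL}/2}$. We use two standard facts \cite[Chapter 2]{tsybakov}.
\begin{itemize}
\item[(T1)] Suppose two priors on $\Theta$ have constant values $\beta'$ and $\beta''$ of $\beta$, and the resulting laws of the data are within $1/2$ in total variation. Then $\cR_m(\beta)\ge|\beta'-\beta''|/4$.
\item[(T2)] Suppose $M+1\ge3$ hypotheses are pairwise $2\epsilon$ apart in a semimetric, and each has divergence at most $\frac1{10}\log M$ from the first. Then every estimator has mean error $\gtrsim\epsilon$ under one of them.
\end{itemize}
Below, $c_0\in(0,1]$ is a small constant on which implied constants do not depend, and $\xi=\xi^0$.

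Changing only $\beta$, by $c_0m^{-1/2}$, gives $\mathrm{KL}\lesssim c_0^2$. By (T1), $\cR_m(\beta)\gtrsim m^{-1/2}$. This completes (iii), and also (ii) for $s\ge5/4$.

\begin{lemma}\label{lem:local}
Let $mh\ge1$, and let $\theta\in\Theta$ satisfy $(\beta-\beta^0)^\top w+(u-u^0)(y^0)=\eta\phi$. Suppose that $\phi=O(1)$ is supported in $O(1)$ disjoint intervals of length $O(h)$ and has integral $O(h^2)$ over each. Then $\|x-x^0\|_\infty\lesssim\eta h$, and the divergence from the reference is $O(m\eta^2h^3)$.
\end{lemma}

\begin{proof}
We have $x(t)-x^0(t)=\int_0^t[F_\theta(x)-F_\theta(x^0)]+\zeta(t)$, where $\zeta(t)=\eta\,\eq\int_0^tC(x^0)\phi$. The function $\zeta$ is $O(\eta h)$ on the intervals and $O(\eta h^2)$ elsewhere. Gr\"onwall's inequality gives $|x(t)-x^0(t)|\lesssim|\zeta(t)|+\int_0^1|\zeta|$, so $x-x^0$ obeys the same bounds. Sum their squares over the sampling times.
\end{proof}

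\paragraph{Case (iv).}
Fix $b\neq0$ and $\psi\in C_c^\infty(\R)$ with $\psi(0)=1$ and $\int\psi=0$. Let $(t_a,t_a')$ run over all double points, and set
\[
\phi(t)=\sum_ab^\top\big(w(t_a)-w(t_a')\big)\,\psi\big((t-t_a)/h\big),\qquad h=m^{-1/(2s+3)},\quad\eta=c_0h^s .
\]
By Lemma~\ref{lem:rep}(b), $b^\top w-\phi=v\circ y^0$ with $\|v\|_\infty\lesssim1$ and $\|v\|_{\cC^s}\lesssim h^{-s}$. For small $c_0$, the model $(\beta^0+\eta b,u^0-\eta v,\xi^0)$ lies in $\Theta$. Lemma~\ref{lem:local} gives $\mathrm{KL}\lesssim c_0^2$, and (T1) gives $\cR_m(\beta)\gtrsim\eta$.

\paragraph{The function $u$.}
Take $h=\rho$, $\eta=c_0h^s$, $\beta=\beta^0$, and a nonzero $\psi\in C_c^\infty(0,1)$ with integral zero. For $k=1$, choose $M\asymp1/h$ points $z_j$, spaced $h$ apart, in a compact interval of regular visited levels. Put $u_j(z)=u^0(z)+\eta\psi((z-z_j)/h)$. For $k=2$, use the same formula in the first coordinate of a chart around a simple point in which the curve is the first axis, with a fixed cutoff in the second coordinate.

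On each pass, $\psi((y^0-z_j)/h)$ has time integral $O(h^2)$, because the reciprocal speed varies by $O(h)$. Lemma~\ref{lem:local} therefore gives $\mathrm{KL}\lesssim c_0^2\log m$. The functions $u^0,u_1,\dots,u_M$ are pairwise $\gtrsim\eta$ apart in the supremum along $y^0$. Since $\tilde u-u_j$ is uniformly Lipschitz, its suprema along $y^0$ and along the true $y$ differ by $O(\eta h)$. For small $c_0$, (T2) gives $\cR_m(u)\gtrsim\eta$.

\subsection{The lower bound in case (ii) for $1\le s<5/4$}

Fix $0\ne b\in\cN_2$, and take $v,\alpha$ from Lemma~\ref{lem:rep}(a). Set
\[
h=m^{-2/(4s+5)},\qquad\eta=c_0h^s\le h,\qquad\mu=h^{1/6},\qquad\epsilon_*=\eta h^{4/3}=\eta h^2\mu^{-4}.
\]
Then $\sqrt m\,\epsilon_*=c_0h^{1/12}\to0$. A uniform change of $O(\epsilon_*)$ in a trajectory thus changes the law of the data by $o(1)$ in total variation.

Since $\cN_1=\{0\}$, the function $y^0$ has a turning point. Let $\delta(z)$ be the distance from $z$ to the set of its critical values. The zeros of $\dot y^0$ are simple, so
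\begin{equation}\label{eq:morse}
|\dot y^0(t)|\gtrsim\delta(y^0(t))^{1/2},\qquad\big|\{t:\delta(y^0(t))\le2\mu^2\}\big|\lesssim\mu .
\end{equation}
Also $|\alpha|\le K\delta$, where $K=\|\alpha'\|_\infty$.

\paragraph{Step 1: Two families of models.}
Let $U$ be a compact interval containing the range of $y^0$ in its interior. On $U$, define
\[
\chi=\min\{1,(\delta/\mu^2-1)_+\},\qquad A_a=\chi\cdot(K\delta+a\alpha),\qquad a\in\{0,1\}.
\]
These energies satisfy $0\le A_a\lesssim\delta$, vanish where $\delta\le\mu^2$, and are uniformly Lipschitz.

Partition $\{z\in U:\delta(z)\ge\mu^2\}$ into cells $[z_j,z_j+h_j]$, none containing $y^0(0)$ in its interior, such that
\[
h_j\asymp h\,\delta_j^{1/3},\qquad\delta_j:=\delta(z_j).
\]
To do this, cut the set at $y^0(0)$, and divide each component into pieces of mass between $1$ and $2$ for the measure $dz/(h\delta^{1/3})$. As $h\ll\mu^2$, we have $\delta\asymp\delta_j$ on the $j$th cell.

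Fix $\psi\in C_c^\infty(0,1)$ with $\int(\psi'')^2=1$. For $a\in\{0,1\}$ and signs $\omega_j=\pm1$, let
\[
P(z)=\eta\sum_j\omega_j\sqrt{A_a(z_j)}\,h_j^2\,\psi\Big(\frac{z-z_j}{h_j}\Big),\qquad
\beta=\beta^0+a\eta^2b,\qquad u=u^0-a\eta^2v+P''.
\]
The $j$th bump of $P''$ has height $O(\eta\delta_j^{1/2})=O(c_0h_j^s)$, because $s/3\le1/2$. The bumps have disjoint supports, so $\|P''\|_{\cC^s}\lesssim c_0$. For small $c_0$, all these models lie in $\Theta$.

On the $j$th cell, let $G(z)=\int_{z_j}^z[(P'')^2-\eta^2A_a(z_j)]$, and put $G=0$ elsewhere. Then $G$ is Lipschitz and vanishes at all cell endpoints. We have
\begin{equation}\label{eq:sizes}
|P''|\lesssim\eta,\quad|P'|\lesssim\eta h,\quad|P|\lesssim\eta h^2,\quad|G'|\lesssim\eta^2,\quad|G|\lesssim\eta^2h,
\end{equation}
and $(P'')^2=\eta^2A_a+G'+O(\eta^2h)$ on $U$, apart from the cell endpoints.

\paragraph{Step 2: Averaging.}
Write
\[
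V=F_{\theta^0},\quad B=C\eq,\quad W=\eq\,(b^\top g-C\,v\circ H),\quad\lambda=\nabla H\cdot V,\quad\kappa=\nabla H\cdot B .
\]
The trajectory of the model from Step 1 satisfies
\begin{equation}\label{eq:pert}
\dot x=V(x)+B(x)P''(y)+a\eta^2W(x),\qquad\dot y=\lambda(x)+\kappa(x)P''(y)+O(\eta^2).
\end{equation}
Gr\"onwall's inequality gives $\|x-x^0\|_\infty\lesssim\eta\ll\mu^2$. By \eqref{eq:morse}, there is then $c_1>0$ such that $|\lambda(x(t))|\ge c_1\mu$ whenever $y(t)$ lies in a cell. The same holds along $x^0$.

Let $R_0$ be a smooth function on $\R$ equal to $1/z$ for $|z|\ge c_1$, and put $R=\mu^{-1}R_0(\lambda/\mu)$. Derivatives of $R$ of order $l\le2$ are $O(\mu^{-1-l})$. Whenever $y(t)$ lies in a cell, we have $R\lambda=1$ at $x(t)$, $\dot y\ne0$, and
\[
1=R\,\dot y-R\kappa P''(y)+O(\eta^2/\mu).
\]
Let $S$ be one of $P,P',G$. Each vanishes outside the cells and at $y(0)$. Multiply the last identity by $M(x)S'(y)$, where $M$ is a smooth vector field, and integrate by parts:
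\begin{equation}\label{eq:ibp}
\begin{split}
\int_0^tM\,S'(y)={}&(MR)(x(t))\,S(y(t))-\int_0^t\big(\nabla(MR)\,\dot x\big)S(y)\\
&-\int_0^tMR\kappa\,P''(y)S'(y)+O\big(\|M\|_\infty\|S'\|_\infty\,\eta^2/\mu\big).
\end{split}
\end{equation}

We apply this three times, using \eqref{eq:sizes}. Put $M_1=\nabla(BR)\,V$ and $M_2=BR\kappa$. Taking $(M,S)=(B,P')$, and using $\dot x=V+O(\eta)$, gives
\[
\int_0^tB\,P''(y)=(BR)(x(t))P'(y(t))-\int_0^tM_1P'(y)-\int_0^tM_2P''(y)^2+O(\eta^2h\mu^{-2}+\eta^3\mu^{-1}).
\]
Taking $(M,S)=(M_1,P)$ and $(M,S)=(M_2,G)$ gives
\[
\int_0^tM_1P'(y)=O(\eta h^2\mu^{-4}+\eta^2h\mu^{-3}),\qquad
\int_0^tM_2G'(y)=O(\eta^2h\mu^{-3}+\eta^3\mu^{-2}).
\]
Since $\eta\le h$, all these errors are $O(\epsilon_*)$. Substituting $(P'')^2=\eta^2A_a+G'+O(\eta^2h)$ and integrating \eqref{eq:pert}, we obtain
\begin{equation}\label{eq:avg}
x(t)=\xi^0+\int_0^tV(x)+(BR)(x(t))P'(y(t))+\eta^2\int_0^t\big[aW(x)-M_2(x)A_a(y)\big]+O(\epsilon_*).
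\end{equation}

Gr\"onwall's inequality now gives the better bound $\|x-x^0\|_\infty\lesssim\eta h/\mu$. As functions of the state, $BR\,P'(H)$ has Lipschitz constant $O(\eta/\mu)$, and the bracket in \eqref{eq:avg} has Lipschitz constant $O(\mu^{-2})$. We may therefore replace $x$ by $x^0$ in these two terms at a cost of $O(\epsilon_*)$. Define
\[
\zeta(t)=(BR)(x^0(t))\,P'(y^0(t)),\qquad\Gamma_a(t)=aW(x^0)-B(x^0)\,\nu\,A_a(y^0),
\]
where $\nu A_a$ is read as zero wherever $A_a=0$.

By Taylor's theorem, $V(x)=V(x-\zeta)+\nabla V(x^0)\zeta+O(\eta^2h^2\mu^{-2})$. The integration by parts in \eqref{eq:ibp} can also be performed along $x^0$, where $R\dot y^0=1$ exactly on the cells. With $M=(\nabla V)BR$ and $S=P$, it gives $\int_0^t\nabla V(x^0)\zeta=O(\eta h^2\mu^{-3})$. Hence
\begin{equation}\label{eq:avg2}
(x-\zeta)(t)=\xi^0+\int_0^tV(x-\zeta)+\eta^2\int_0^t\Gamma_a+O(\epsilon_*).
\end{equation}

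\paragraph{Step 3: The two families have the same averaged trajectory.}
By \eqref{eq:rep}, for almost every $t$,
\[
\Gamma_1-\Gamma_0=B(x^0)\big[b^\top w-v(y^0)-\nu\,(\chi\alpha)(y^0)\big]=B(x^0)\,\nu\,\big((1-\chi)\alpha\big)(y^0).
\]
By \eqref{eq:morse} and $|\alpha|\le K\delta$, this is $O(\mu)$ and is supported on a set of measure $O(\mu)$. Thus
\[
\eta^2\int_0^1|\Gamma_1-\Gamma_0|\lesssim\eta^2\mu^2\le\epsilon_* .
\]
Let $\bar x$ solve $\dot{\bar x}=V(\bar x)+\eta^2\Gamma_0(t)$ with $\bar x(0)=\xi^0$. It depends on neither $a$ nor the signs. Equation \eqref{eq:avg2} and Gr\"onwall's inequality give
\begin{equation}\label{eq:final}
x=\bar x+\sum_j\omega_j\zeta_{aj}+O(\epsilon_*),
\end{equation}
uniformly in $t$, $a$ and the signs. Here $\omega_j\zeta_{aj}$ is the contribution of the $j$th cell to $\zeta$. The functions $\zeta_{aj}$ do not depend on the signs, and for fixed $a$ they have disjoint supports.

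\paragraph{Step 4: The oscillations cannot be detected.}
Give the signs independent uniform distributions. Dropping the remainder in \eqref{eq:final} changes each of the two mixture laws by $o(1)$ in total variation. Let $\mathbb P_a$ be the resulting law, and let $\bar{\mathbb P}$ be the Gaussian law with mean trajectory $\bar x$. Since the supports are disjoint, the likelihood ratio factorizes over cells, and
\[
\E_{\bar{\mathbb P}}\Big(\frac{d\mathbb P_a}{d\bar{\mathbb P}}\Big)^2=\prod_j\cosh S_j\le\exp\Big(\frac12\sum_jS_j^2\Big),\qquad
S_j=\sigma^{-2}\sum_{i=1}^m|\zeta_{aj}(i/m)|^2 .
\]
By \eqref{eq:morse}, $|\zeta_{aj}|\lesssim\delta_j^{-1/2}\cdot\eta\,\delta_j^{1/2}h_j=\eta h_j$. Also, $\zeta_{aj}$ is supported in $O(1)$ time intervals of length $O(h_j\delta_j^{-1/2})$. As $mh_j\ge1$, it follows that $S_j\lesssim m\eta^2h_j^3\delta_j^{-1/2}$. Therefore
\[
\sum_jS_j^2\lesssim m^2\eta^4\sum_j\frac{h_j^6}{\delta_j}\lesssim m^2\eta^4h^5\sum_jh_j\delta_j^{2/3}\lesssim c_0^4\,m^2h^{4s+5}=c_0^4 .
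\]
For small $c_0$, both $\mathbb P_0$ and $\mathbb P_1$ are within $1/8$ of $\bar{\mathbb P}$ in total variation. The two original mixtures are then within $1/2$ of each other for large $m$. Their values of $\beta$ differ by $\eta^2b$, so (T1) gives
\[
\cR_m(\beta)\ge\tfrac14c_0^2\,|b|\,m^{-4s/(4s+5)}.
\]
This completes case (ii) and the proof of Theorem~\ref{thm:main}.\qed

\end{document}
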